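# Optimal dependence on the energy barrier in landscape modification of strongly Morse potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape modification replaces the Gibbs distribution $\pi_\beta\propto e^{-\beta H}$ by $\pi^\Phi\propto e^{-\beta\Phi(H)}$. Choi and Wang (2023) proposed it as a way to make the Log-Sobolev constant at most quadratic in the energy barrier $M$. We determine the best degree that any $\Phi$ can achieve in dimension $d\ge2$.

We consider $L$-smooth potentials with a unique global minimum, at most $S$ critical points, and gradient at least $\gamma\min\{1,\text{distance to the critical set}\}$. Here $S\ge3$, $M\ge L$, and $L/\gamma$ exceeds an absolute constant. At low temperature, the smallest Poincaré constant among modifications within total variation $\epsilon\le1/4$ of $\pi_\beta$ has worst-case value
$$e^{\pm O(d)}\,S^2L^{(d-1)/2}\gamma^{-(d+1)}\,M^{(d+3)/2}.$$
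If all critical values lie within $2M$ of the minimum, the corresponding Log-Sobolev constant is this quantity times $\log(1/\epsilon)$.

We also study double wells whose energy scales are of order $M$, with $d,L,\gamma$ fixed. Choosing the modification adaptively lowers the worst-case degree of the escape time to exactly $(d+2)/2$ when $d\ge3$. The query complexity over all algorithms has degree exactly $d/2$.

## 1. Introduction

This paper asks how much can be gained by running Langevin dynamics on a transformed objective. For a non-convex $H:\mathbb R^d\to\mathbb R$, Langevin Monte Carlo (LMC) approximates $\pi_\beta\propto e^{-\beta H}$ by the iteration
$$X_{k+1}=X_k-\eta\nabla H(X_k)+\sqrt{2\eta/\beta}\,\xi_k,\qquad \xi_k\sim N(0,I).\tag{1.1}$$
Its standard guarantees are expressed through the Log-Sobolev constant of the target (Vempala and Wibisono 2019). This constant grows like $e^{\beta M}$, where $M$ is the energy barrier (Holley et al. 1989; Menz and Schlichting 2014).

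Landscape modification runs (1.1) with $\Phi(H)$ in place of $H$. The idea goes back to Fang et al. (1997) and Catoni (1998), and was developed by Choi (2020, 2022). Choi and Wang (2023) take $\Phi$ to be the identity below a threshold $c$ and logarithmic above it. With $m_2$ the local minimum that realizes the barrier, they state the bound
$$C_{LSI}=\mathcal O\Big(\beta M+\frac{\beta M^2}{H(m_2)-c}\Big).\tag{1.2}$$
Their Assumption 3.1 requires $1/(H-c)$ to be integrable at infinity. An $L$-smooth function grows at most quadratically, so this fails whenever $d\ge2$, and their modified measure is then infinite. It is therefore natural to ask whether another $\Phi$ achieves (1.2) and, if none does, what the correct bound is.

Later work gives costs polynomial in $\beta$ for sequential Monte Carlo and tempering on a fixed landscape (Han et al. 2025; Son 2026), but does not identify the optimal dependence on $M$. Known lower bounds concern tempering on modes of unequal width (Woodard et al. 2009), or query complexity in high dimension (Lee et al. 2018; Chak 2024; He and Zhang 2025). Trebst et al. (2004) optimize energy-dependent weights within a one-dimensional diffusion approximation. We know of no earlier matching bounds in $M$ that range over all modifications.

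### 1.1 Our contributions

We work with $L$-smooth potentials that have a unique global minimum, at most $S$ critical points, and a quantitative Morse constant $\gamma$. Throughout, $d\ge2$ and $M\ge L$. The lower bounds also need $S\ge3$ and $L/\gamma$ larger than an absolute constant. The central quantity is
$$\mathcal T:=S^2\Big(\frac M\gamma\Big)^2\Big(\frac{LM}{\gamma^2}\Big)^{(d-1)/2}.\tag{1.3}$$

- **An optimal modification.** At low temperature, an explicit $\Phi$ has Poincaré constant at most $e^{O(d)}\mathcal T$. When the critical values span $O(M)$, its Log-Sobolev constant at bias $\epsilon$ is at most $e^{O(d)}\mathcal T\log(1/\epsilon)$ (Theorem 4).
- **A matching example.** On one landscape, both bounds are reversed for every measurable $\Phi$ of bias at most $\epsilon$, monotone or not (Theorem 5). The optimal degree in $M$ is thus $(d+3)/2$, which exceeds the degree in (1.2) for every $d\ge2$.
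- **Beyond fixed modifications.** On double wells with energy scales of order $M$, adaptive schedules have optimal degree $(d+2)/2$ for $d\ge3$ (Theorem 7). Arbitrary algorithms need order $M^{d/2}$ queries, and this many suffice (Theorem 8).

Formula (1.3) has a geometric reading. The wells can have total volume $S(M/\gamma)^d$. The route to the global minimum can be a channel of length $SM/\gamma$, which smoothness keeps at least $\sqrt{M/L}$ wide. Then $\mathcal T$ is volume times length divided by cross-section. A modification can reweight the level sets of $H$, but it cannot change their shape.

## 2. Preliminaries

**Definition 1 (Poincaré and Log-Sobolev constants).** For a probability measure $\pi$, let $C_{PI}(\pi)$ and $C_{LSI}(\pi)$ be the least constants such that, for all bounded Lipschitz $f$,
$$\operatorname{Var}_\pi(f)\le C_{PI}\int|\nabla f|^2d\pi,\qquad \operatorname{Ent}_\pi(f^2)\le C_{LSI}\int|\nabla f|^2d\pi.$$

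**Definition 2 (Modification and bias).** A modification is a Borel function $\Phi:[\min H,\infty)\to\mathbb R$ for which $e^{-\beta\Phi(H)}$ is integrable. Its bias is the total variation distance between $\pi^\Phi\propto e^{-\beta\Phi(H)}$ and $\pi_\beta$.

**Assumption 2.1 (Smoothness).** $H\in C^2(\mathbb R^d)$, $\|\nabla^2H\|\le L$, and $H(x)\to\infty$ as $|x|\to\infty$.

**Assumption 2.2 (Strongly Morse).** The critical set $Z$ has at most $S$ points, and
$$|\nabla H(x)|\ge\gamma\min\{1,\operatorname{dist}(x,Z)\}\quad\text{for all }x.$$

**Assumption 2.3 (Energy barrier).** $H$ has a unique global minimum $x^*$, with value $H^*$. For every local minimum $m$, the infimum of $\max H$ over paths from $m$ to $x^*$ is at most $H(m)+M$.

We write $\mathcal H(L,\gamma,S,M)$ for this class. Assumption 2.2 is a variant of the strong Morse property of Mei et al. (2018), and it forces $\gamma\le L$. Every Morse function with $\liminf_{|x|\to\infty}|\nabla H|>0$ satisfies it for some $S$ and $\gamma$, so it quantifies a hypothesis already made by Choi and Wang.

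We use three standard facts. Here $f_B$ is the average of $f$ over $B$.

**Proposition 3.**

(a) (Entropy duality and Rothaus' lemma; see Bakry et al. 2014, Section 5.1.) For bounded $f$ and bounded $g\ge0$,
$$\operatorname{Ent}_\pi(g)=\sup\Big\{\int gW\,d\pi:\int e^Wd\pi\le1\Big\},$$
$$\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi\big((f-\pi f)^2\big)+2\operatorname{Var}_\pi(f).$$

(b) (Bakry–Émery criterion on convex sets; see Bobkov and Ledoux 2000.) If $\pi\propto e^{-V}$ on a ball and $\nabla^2V\succeq\kappa I$ there with $\kappa>0$, then $C_{PI}\le1/\kappa$ and $C_{LSI}\le2/\kappa$.

(c) (Gilbarg and Trudinger 2001, Lemma 7.16.) If $B$ is a ball of radius $r$, $f$ is Lipschitz and $x\in\overline B$, then
$$|f(x)-f_B|\le\frac{(2r)^d}{d\,|B|}\int_B|\nabla f(y)|\,|x-y|^{1-d}dy.$$

## 3. Main results

### 3.1 Notation

The letter $K$ denotes a sufficiently large absolute constant, which may change from line to line. We write $a\lesssim b$ for $a\le K^db$, and $\langle y\rangle=\sqrt{1+|y|^2}$. The height of the landscape is
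$$D:=\max\{M,\ \max_ZH-H^*\}.$$
Appendix B collects the notation.

### 3.2 A modification with degree $(d+3)/2$

Fix a smooth non-increasing function $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Writing $h=(H-H^*)/M$, define $\Phi$ by
$$e^{-\beta\Phi(H)}=A\,e^{-\beta Mh}\zeta(h)+\Big(1+\frac1{h+1/(\beta M)}\Big)^{\frac{d-1}2}\exp\Big(-d\cdot\Big(h+\frac{Mh^2}{2D}\Big)\Big).\tag{3.1}$$
For every $A>0$, this $\Phi$ is smooth and strictly increasing.

The first term reproduces $\pi_\beta$. The second is a broad component of small mass, as in the defensive mixtures of Hesterberg (1995). Its potential is logarithmic below height $M$, as in Choi and Wang, but with coefficient $(d-1)/2$ in place of $1$. It is roughly linear up to height $D$ and quadratic beyond.

**Theorem 4.** Let $d\ge2$, $M\ge L$ and $H\in\mathcal H(L,\gamma,S,M)$. There are $\beta_0,\delta_0>0$, depending on $H$ and the parameters, with the following property. For $\beta\ge\beta_0$ and $e^{-\delta_0\beta}\le\epsilon\le1/4$, one can choose $A$ so that (3.1) has bias at most $\epsilon$ and
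$$C_{PI}(\pi^\Phi)\le K^d\,\mathcal T,\qquad C_{LSI}(\pi^\Phi)\le K^d\,\mathcal T\Big(\log\frac1\epsilon+\frac DM\Big).$$

The proof is in Sections A.1 and A.2. The gap between the two lowest minima affects only $\beta_0$ and $\delta_0$, so the bounds contain no analogue of the factor $1/(H(m_2)-c)$ in (1.2). The theorem concerns functional constants, and hence the continuous-time dynamics. We do not claim an optimal discretization.

### 3.3 Matching lower bounds for every modification

**Theorem 5.** Let $d\ge2$, $S\ge3$ and $M\ge L\ge K\gamma$. There are a smooth $H\in\mathcal H(L,\gamma,S,M)$ with $D\le2M$, and a number $\beta_1$, with the following property. For $\beta\ge\beta_1$ and $e^{-\beta M/2}\le\epsilon\le1/4$, every modification with bias at most $\epsilon$ satisfies
$$C_{PI}(\pi^\Phi)\ge K^{-d}\,\mathcal T,\qquad C_{LSI}(\pi^\Phi)\ge K^{-d}\,\mathcal T\log\frac1\epsilon.$$

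The proof, in Section A.3, finds a bottleneck that is present at every energy level at once. Under these parameter restrictions, Theorems 4 and 5 give, for each fixed $\epsilon\le1/4$,
$$\sup_{H\in\mathcal H}\ \limsup_{\beta\to\infty}\ \inf_{\Phi:\ \text{bias}\le\epsilon}C_{PI}(\pi^\Phi)=e^{\pm O(d)}\,\mathcal T.$$
The same holds for $C_{LSI}/\log(1/\epsilon)$ on the subclass $D\le2M$.

**Remark 6.** For $S=3$, the example meets the growth, non-degeneracy and smoothness conditions of Choi and Wang (their Assumptions 2.2–2.6). The Lipschitz constant of its Hessian is at most $K\gamma$, and $H(m_2)-H^*=M$.

Fix $d,L,\gamma$, let $M$ be large, and take $c=H^*+1$. Restoring the factor $H(m_2)-H^*$ suppressed in (1.2), their estimates would give $C_{LSI}=\mathcal O(\beta M^2)$ at bias below $e^{-\beta/2}$. By Theorem 5, every modification with that bias has $C_{LSI}=\Omega(\beta M^{(d+3)/2})$ for large $\beta$.

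### 3.4 Adaptive modifications and arbitrary algorithms

Let $\mathcal W(L,\gamma,M)$ consist of those $H\in\mathcal H(L,\gamma,5,M)$ that have exactly two local minima $x^*,m_2$ and satisfy
$$H(m_2)-H^*\ge M/4,\qquad D\le2M.$$
In this subsection $M\ge L\ge K\gamma$, and $c_1,C_1>0$ depend only on $d,L,\gamma$.

Consider the dynamics
$$dX_t=-a_t\nabla H(X_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad \tau=\inf\{t:H(X_t)<H(m_2)\},\tag{3.2}$$
where $\mathsf B$ is Brownian motion. A *schedule* is a non-negative, progressively measurable, locally integrable process $a_t$. A fixed increasing modification corresponds to $a_t=\beta\Phi'(H(X_t))$. In the clock that makes the noise constant, (3.2) also covers annealing, adaptive thresholds, and the temperature feedback of Gao et al. (2022).

**Theorem 7.** Let $d\ge3$.

(i) There is $H\in\mathcal W$ such that every schedule, started at $m_2$, satisfies
$$\mathbb P(\tau>t)\ge\exp\big(-C_1t/M^{(d+2)/2}\big)\quad\text{for all }t\ge0.$$

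(ii) There is a schedule, using only $H^*$, the class parameters and the values $H(X_t)$, such that for every $H\in\mathcal W$ and every starting point,
$$\mathbb P(\tau>t)\le2\exp\big(-c_1t/M^{(d+2)/2}\big)\quad\text{for all }t\ge0.$$

(iii) There is $H\in\mathcal W$ such that, for every fixed smooth increasing modification, some initial law and some $c'>0$ give
$$\mathbb P(\tau>t)\ge c'\exp\big(-C_1t/M^{(d+3)/2}\big)\quad\text{for all }t\ge0.$$

Adaptivity therefore improves the worst-case time scale, but only to $M^{(d+2)/2}$. The schedule in (ii) alternates diffusion and descent, in the spirit of Chow et al. (2013). Kontoyiannis and Meyn (2026) analyze related schemes.

**Theorem 8.** Let $d\ge2$. Suppose a randomized algorithm is given $m_2$ and $H^*$, and may query $H$ and all its derivatives at any point. If, for every smooth $H\in\mathcal W$, it outputs $x$ with $H(x)<H(m_2)$ with probability at least $1/2$, then it needs at least $c_1M^{d/2}-1$ queries in the worst case. Conversely, $C_1M^{d/2}$ function values suffice.

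The lower bound applies to LMC with any step sizes and any modification computed from these data. It uses the hidden-well method of Nemirovski and Yudin (1983), arranged so that the instances are uniformly strongly Morse and have only three critical points. Theorems 7 and 8 are proved in Sections A.4 and A.5.

## Appendix A. Proofs of the main results

### A.1 Mass of the modified Gibbs distribution

Every trajectory of $\dot x=-\nabla H(x)$ is bounded and, since $Z$ is finite, converges to a point of $Z$. Let $\rho=\operatorname{dist}(x,Z)$. After arclength $s\le\rho$, the trajectory from $x$ is at distance at least $\rho-s$ from $Z$. Integrating $|\nabla H|$ along it gives
$$H(x)-H^*\ge\tfrac\gamma2\min\{\rho,\rho^2\}.\tag{A.1}$$

In Sections A.1 and A.2 we replace $H$ by $(H(x^*+\sqrt{M/L}\,x)-H^*)/M$. This replaces $\beta$ by $\beta M$ and $D$ by $D/M$, and divides both functional constants by $M/L$. Put $R=\sqrt{LM}/\gamma\ge1$. Since $M\ge L$, we may assume
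$$x^*=0,\quad H^*=0,\quad L=M=1,\quad\gamma=1/R,\quad D\ge1,\quad\mathcal T=S^2R^{d+1}.$$
We take $\beta\ge1$ and normalize Lebesgue measure so that the unit ball has volume $1$. Thus $\int_{B(0,r)}|x|^{1-d}dx=d\cdot r$.

Define
$$p(h)=h+\frac{h^2}{2D},\qquad V=p(H),\qquad\varrho=\sqrt{H+1/\beta},\qquad\theta=(1+\varrho^{-2})^{(d-1)/2}.$$
The second term of (3.1) is $w=\theta\exp(-d\cdot V)$. Let $\nu=w\,dx$ and $\mathcal E(f)=\int|\nabla f|^2d\nu$.

**Lemma 9.** $\nu(\mathbb R^d)\le N:=2dS(2R)^d$.

*Proof.* Insert (A.1) into $w\le(1+1/H)^{(d-1)/2}e^{-d\cdot H}$ and integrate around each point of $Z$. The region $\rho\le1$ contributes at most $dS(3R)^{(d-1)/2}$. With $s=\rho/(2R)$, the rest contributes at most
$$dS(2R)^d\int_0^\infty(s^2+s)^{(d-1)/2}e^{-d\cdot s}\,ds.$$
This integral is at most $1$, because $\sqrt{s^2+s}\le e^s$. ∎

### A.2 Proof of the upper bounds

We compare local averages along paths, following the general method of Holley et al. (1989) and Menz and Schlichting (2014). The sharp exponent requires paths that are short and tubes that are as wide as smoothness permits.

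Let $h_n=p^{-1}(n)$ and $r_n=1/p'(h_n)=(1+2n/D)^{-1/2}$. Then $r_0=1$, and for $n\ge1$,
$$e^{-n}\le r_n\le r_{n-1}\le2r_n,\qquad nr_n^2\le D,$$
$$h_n-h_{n-1}\le r_{n-1},\qquad p(h_n+14r_n)\le n+112.\tag{A.2}$$
Set $\Omega_n=\{n-1<V\le n\}$ and $E_n=\{V\le n+112\}$. The sets $\Omega_n$, $n\ge1$, partition $\mathbb R^d\setminus\{0\}$.

Let $\Pi_r$ be the projection onto $\overline B(0,r)$, and let $B_x^r$ be the ball of radius $r$ centered at $x-\Pi_r\nabla H(x)$. Its closure contains $x$, it increases with $r$, and its center is $2$-Lipschitz in $x$. For $y\in B_x^r$ and $g=|\nabla H(x)|$, we have $|y-x|\le2r$ and $\nabla H(x)\cdot(y-x)\le g(r-g)_+\le r^2/4$. Hence
$$H\le H(x)+3r^2\quad\text{on }B_x^r.\tag{A.3}$$

For any ball $B$ of radius $r$ and any $x\in\overline B$, Proposition 3(c) and Cauchy–Schwarz give
$$|f(x)-f_B|^2\lesssim r\int_B|\nabla f(y)|^2|x-y|^{1-d}dy.\tag{A.4}$$

**Lemma 10 (Tubes).** Let $\Gamma$ be connected and covered by $q$ closed balls of radius $12r$. For $x,x'\in\Gamma$ and $r'\in[r/2,r]$,
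$$|f_{B_x^{r'}}-f_{B_{x'}^r}|^2\lesssim q\,r^{2-d}\int_{\bigcup_{z\in\Gamma}B_z^r}|\nabla f|^2dy.$$

*Proof.* Let $B$ have radius $r$, and let $B'\subset B$ be a ball of radius at least $r/2$. Averaging (A.4) over $B'$ gives $|f_{B'}-f_B|^2\lesssim r^{2-d}\int_B|\nabla f|^2$. In particular, we may take $r'=r$.

A maximal $r/16$-separated subset of $\Gamma$ has $\lesssim q$ points. By connectedness, $x$ and $x'$ are joined by a chain of distinct points of this subset, with consecutive distances at most $r/4$. Consecutive balls $B_z^r$ have centers within $r/2$, so they share a ball of radius $r/2$. Every point lies in $\lesssim1$ balls of the chain. Summing along the chain and applying Cauchy–Schwarz proves the claim. ∎

**Lemma 11 (Descending one level).** For $j\ge1$ and $x\in\Omega_j$, there is a path $\Gamma$ from $x$ to a point $x'$ with $V(x')=j-1$ such that:

(a) $H\le h_j+8r_j$ on $\Gamma$;

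(b) $\Gamma$ is covered by at most $10SR$ closed balls of radius $12r_j$;

(c) either $\Gamma\subset\overline B(x,2Rr_j)$, or $\operatorname{dist}(x,Z)\le6Rr_j$.

*Proof.* Follow the gradient flow from $x$ until it reaches level $h_{j-1}$ or comes within distance $1$ of $Z$. Until then $|\nabla H|\ge1/R$, so the length traveled is at most $R(h_j-h_{j-1})\le2Rr_j$. In the first case, this path has all three properties.

In the second case, smoothness gives $h_{j-1}\le D+1/2$. Hence $h_j\le D+3/2$ and $r_j\ge1/4$. Also $\operatorname{dist}(x,Z)\le2Rr_j+1\le6Rr_j$, which gives (c). It remains to construct a path satisfying (a) and (b).

The component of $\{H<H(x)+1\}$ containing $x$ contains a local minimum of value at most $H(x)$. By Assumption 2.3, there is therefore a path $\sigma:[0,1]\to\{H<h_j+2\}$ from $x$ to $0$.

For $z\in Z$, let $I_z$ be the set of $s$ such that the flow from $\sigma(s)$ converges to $z$. The closures of these sets form a finite closed cover of $[0,1]$. Thus there are distinct $z_1,\dots,z_q\in Z$ with $0\in I_{z_1}$, $z_q=x^*$ and $\overline{I_{z_i}}\cap\overline{I_{z_{i+1}}}\ne\emptyset$. Choose $s_i\in I_{z_i}$ and $s_i'\in I_{z_{i+1}}$ so close that the arc of $\sigma$ between them has diameter at most $1$.

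Descend from $x$ to $z_1$, ascend the flow line to $\sigma(s_1)$, cross to $\sigma(s_1')$, descend to $z_2$, and continue in this way. Let $\Gamma$ be this path, stopped when it first reaches level $h_{j-1}$. On $\Gamma$, the values of $H$ lie in $[h_{j-1},h_j+2]$, an interval of length at most $3$. Since $2\le8r_j$, this proves (a).

The path consists of at most $2S$ portions of flow lines and at most $S$ short arcs. Cut each portion whenever it reaches distance $1$ from the previous cut. A complete piece that starts at distance at least $2$ from $Z$ changes $H$ by at least $1/R$. Each portion therefore has at most $3R+1$ pieces starting that far from $Z$. All other pieces lie within distance $3$ of $Z$. Hence $\Gamma$ is covered by at most $2S(3R+1)+2S\le10SR$ closed balls of radius $3\le12r_j$. ∎

**Lemma 12 (Weighted inequality).** Let $u=f-f_{B(0,\beta^{-1/2})}$. Then $\int u^2d\nu\lesssim\mathcal T\mathcal E(f)$. Moreover, if $W\ge0$, $\Lambda\ge1$ and $\int e^Wd\nu\le e^\Lambda N$, then
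$$\int u^2W\,d\nu\lesssim(\Lambda+D)\,\mathcal T\mathcal E(f).$$

*Proof.* We prove the second statement first. Since $W\le\lambda+e^{W-\lambda}$, every Borel set $\Sigma$ and every $\lambda\ge0$ satisfy
$$\int_\Sigma W\,d\nu\le\lambda\nu(\Sigma)+e^{\Lambda-\lambda}N.\tag{A.5}$$
In particular, $\int W\,d\nu\le2\Lambda N$.

Put $F(x)=f_{B_x^{r_n}}$ for $x\in\Omega_n$, and $F_0=f_{B(0,1)}$. We bound the three terms of
$$u=(F-F_0)+(f-F)+\big(F_0-f_{B(0,\beta^{-1/2})}\big).$$

*Step 1: the term $F-F_0$.* For $x\in\Omega_n$, iterate Lemma 11 to obtain points $x=x_n,x_{n-1},\dots,x_0=0$. Apply Lemma 10 to the path from $x_j$ to $x_{j-1}$, with $r=r_{j-1}$ and $r'=r_j$. By (A.2) and (A.3), its tube lies in $E_j$.

If $y$ lies in this tube, then $x$ belongs to
$$\Sigma_{n,j}(y)=\{x\in\Omega_n:\operatorname{dist}(x,Z\cup\{y\})\le6(n-j+1)Rr_j\}.$$
Indeed, if the first alternative in (c) holds at all steps $n,\dots,j$, summing the displacements bounds $|x-y|$. Otherwise, summing up to the first step where it fails bounds $\operatorname{dist}(x,Z)$.

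Cauchy–Schwarz with weights $(n-j+1)^2$ now gives
$$|F(x)-F_0|^2\lesssim SR\sum_{j=1}^n(n-j+1)^2r_j^{2-d}\int_{E_j}|\nabla f(y)|^2\,\mathbf 1\{x\in\Sigma_{n,j}(y)\}\,dy.$$
The chosen paths no longer appear, so no measurable selection is needed.

For $n\ge2$, we have $H>1/2$ on $\Omega_n$, and hence $w\lesssim e^{-dn}$ there. The set $\Sigma_{n,j}(y)$ is covered by $S+1$ balls, so
$$\nu(\Sigma_{n,j}(y))\lesssim N(n-j+1)^dr_j^de^{-dn}.$$
For $n=1$, the same bound follows from Lemma 9. Take $\lambda=\Lambda+2dn$ in (A.5) and use $e^{-n}\le r_j$. This shows that $\int_{\Sigma_{n,j}(y)}W\,d\nu$ obeys the same bound with an extra factor $\Lambda+n$.

We have $\Lambda+n\le(\Lambda+j)(n-j+1)$ and $\sum_{k\ge0}(k+1)^{d+3}e^{-dk}\lesssim1$. Summing over $n\ge j$ therefore gives
$$\int|F-F_0|^2W\,d\nu\lesssim SRN\sum_{j\ge1}r_j^2(\Lambda+j)e^{-dj}\int_{E_j}|\nabla f|^2dy.$$
Finally, $r_j^2(\Lambda+j)\le\Lambda+D$, $\ \sum_{j:\,y\in E_j}e^{-dj}\lesssim w(y)$, and $SRN\lesssim\mathcal T$. This is the required bound.

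*Step 2: the term $f-F$.* For $x\in\Omega_n$, the ball $B_x^{r_n}$ lies in $E_n$. By (A.4), $\int|f-F|^2W\,d\nu\lesssim\int|\nabla f(y)|^2J(y)\,dy$, where
$$J(y)=\sum_{n:\,y\in E_n}r_n\int_{\Omega_n\cap B(y,2r_n)}W(x)|x-y|^{1-d}w(x)\,dx.$$
We claim that
$$\int_{\Omega_n\cap B(y,2r_n)}W(x)|x-y|^{1-d}dx\lesssim(\Lambda+n+\log N)\,r_n.\tag{A.6}$$
Use $ab\le e^a+b\log_+b$ with $a=W-\lambda$, $\ b=(r_n/|x-y|)^{d-1}$ and $\lambda=\Lambda+2dn+\log N$. Since $w\ge e^{-dn}$ on $\Omega_n$, we have $\int_{\Omega_n}e^a\,dx\le e^{-dn}\le r_n^d$. The integrals of $b$ and $b\log_+b$ over $B(y,2r_n)$ are $\lesssim r_n^d$. This proves (A.6).

It follows that the terms with $n\ge2$ contribute $\lesssim(\Lambda+D+\log N)w(y)$ to $J(y)$.

For $n=1$, the inequality $|\nabla H|^2\le2H$ shows that $\varrho$ is $1$-Lipschitz. If $|x-y|\le\varrho(y)/2$, then $\theta(x)\le2^{d-1}\theta(y)$. Otherwise $|x-y|^{1-d}\le2^{d-1}\theta(y)$. In both cases,
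$$\theta(x)|x-y|^{1-d}\le2^{d-1}\theta(y)\big(|x-y|^{1-d}+\theta(x)\big).$$
This inequality is the reason for the exponent $(d-1)/2$ in (3.1). On $E_1$ we have $\theta\lesssim w$. Thus (A.6) and $\int W\,d\nu\le2\Lambda N$ bound the term $n=1$ by $\lesssim\Lambda Nw(y)$. Altogether $J\lesssim(\Lambda+D)Nw$, which suffices because $N\lesssim\mathcal T$.

*Step 3: the constant term.* Put $s=\beta^{-1/2}$. Average (A.4), with $B=B(0,1)$, over $x\in B(0,s)$. Considering $|y|\ge2s$ and $|y|<2s$ separately shows that the average of $|x-y|^{1-d}$ is $\lesssim(|y|+s)^{1-d}$. On $B(0,1)$ we have $\varrho(y)\le|y|+s$ and $V\le1$, so this is $\lesssim w(y)$. Hence $|F_0-f_{B(0,s)}|^2\lesssim\mathcal E(f)$. Multiplying by $\int W\,d\nu\le2\Lambda N$ completes the proof of the second statement.

For the first statement, repeat the three steps with $W=1$. Then (A.5) is unnecessary and the left side of (A.6) is at most $2d\cdot r_n$, so the factor $\Lambda+D$ does not arise. ∎

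**Proof of Theorem 4.** Assumption 2.2 gives $\nabla^2H(0)\succeq I/R$. Choose a ball $B_0\subset B(0,1)$, centered at $0$, on which $\nabla^2H\succeq I/(2R)$. Let $2\delta_0=\inf_{B_0^c}H>0$, and let $\hat\pi$ be $\pi_\beta$ conditioned on $B_0$. Below, $C_H$ denotes constants independent of $\beta$ and $\epsilon$, and $\beta$ is large. The integral $\int_{B_0}e^{-\beta H}dx$ is within a factor $C_H$ of $\beta^{-d/2}$.

Choose $A$ so that $A\int_{B_0}e^{-\beta H}dx=a:=4N/\epsilon$. Outside $B_0$, the first term of (3.1) is at most $C_H\beta^{d/2}e^{-\delta_0\beta}\mathbf 1\{H\le2\}\le w$. Thus the measure $\mu=e^{-\beta\Phi(H)}dx$ satisfies
$$a\hat\pi+\nu\le\mu\le a\hat\pi+2\nu.\tag{A.7}$$
Consequently $\pi^\Phi$ is within total variation $2N/a=\epsilon/2$ of $\hat\pi$. Also $\pi_\beta(B_0^c)\le C_H\beta^{d/2}e^{-2\delta_0\beta}\le\epsilon/2$. So the bias is at most $\epsilon$.

Let $u$ be as in Lemma 12. The uniform law on $B(0,\beta^{-1/2})$ has density at most $C_H$ with respect to $\hat\pi$, so $\int u^2d\hat\pi\le C_H\operatorname{Var}_{\hat\pi}(f)$. Proposition 3(b) then gives
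$$\int u^2d\hat\pi+\operatorname{Ent}_{\hat\pi}(u^2)\le\frac{C_H}\beta\int|\nabla f|^2d\hat\pi\le\int|\nabla f|^2d\hat\pi.\tag{A.8}$$
Combining (A.7), (A.8) and Lemma 12 gives $\int u^2d\pi^\Phi\lesssim\mathcal T\int|\nabla f|^2d\pi^\Phi$. This proves the Poincaré bound.

For the entropy, Proposition 3(a) and $(f-\pi^\Phi f)^2\le2u^2+2\int u^2d\pi^\Phi$ imply
$$\operatorname{Ent}_{\pi^\Phi}(f^2)\le2\sup_W\int u^2W\,d\pi^\Phi+4\int u^2d\pi^\Phi,$$
where the supremum is over $W\ge0$ with $\int e^Wd\pi^\Phi\le2$. Since $\mu(\mathbb R^d)\le2a$, every such $W$ has $\int e^Wd\hat\pi\le4$ and $\int e^Wd\nu\le16N/\epsilon$.

Entropy duality and (A.8) give $\int u^2W\,d\hat\pi\le2\int|\nabla f|^2d\hat\pi$. Lemma 12 applies to $\nu$ with $\Lambda=\log(16/\epsilon)$. Adding these estimates through (A.7) proves the Log-Sobolev bound. ∎

### A.3 Proof of the lower bounds

Multiplying $H,L,\gamma,M$ by a common constant leaves $\mathcal T$ unchanged, so we may assume $\gamma=1/5$ and $M\ge L\ge K$. Fix a smooth even probability density $\varphi$ that is supported in $[-1,1]$ and non-increasing on $[0,1]$.

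**The landscape.** Put $k=\lfloor(S-1)/2\rfloor\ge S/4$ and $\ell=kM$. Let $U_0$ be continuous and piecewise linear, with slopes $\pm1$. Its corners are exactly $0,2M,3M,\dots,(2k+1)M$, with values $0,2M,M,2M,\dots,M$. Define
$$U=\varphi*\big(U_0+\tfrac12(|\cdot|-5\ell)_+^2\big),\qquad Q(\rho)=\sqrt{1+\rho^2}-1+\rho^2/M.$$
The zeros of $U'$ are the corners, and $|U'|$ is at least the minimum of $1$ and the distance to them.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,7/4]$ and $0$ on $[15/8,\infty)$. Fix a smooth non-decreasing $\psi$ with $\psi(s)=s$ on $[0,1]$, constant on $[2,\infty)$. For $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, set
$$H(t,y)=U(t)+Q(|y|)+\lambda\ell^2\chi(t/\ell)\,\psi(|y|^2/\ell^2).\tag{A.9}$$
Its Hessian has norm at most $K_1(1+\lambda)$, for an absolute constant $K_1\ge\|\chi'\|_\infty$. Take $\lambda=L/(2K_1)$, which we may assume is at least $16$. Then $H$ is $L$-smooth.

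**Lemma 13.** The function (A.9) belongs to $\mathcal H(L,1/5,S,M)$ and has $D\le2M$. All its non-global local minima have value $H^*+M$.

*Proof.* Both terms involving $y$ are non-decreasing in $|y|$, so $|\nabla_yH|\ge\frac12\min\{1,|y|\}$. For $|y|\le1$, we have $|\partial_tH-U'|\le\lambda K_1|y|^2/\ell\le|y|$. Hence
$$|U'(t)|+|y|\le|\partial_tH|+2|y|\le5|\nabla H|.$$
This proves Assumption 2.2, with the $2k+1$ corners on the axis $y=0$ as critical points.

Let $c_0=\int|s|\varphi(s)ds\in(0,1)$. The critical values are $c_0$, $M+c_0$ and $2M-c_0$. Moving along the axis shows that the barrier is at most $M$. ∎

The third derivatives of $H$ are bounded by an absolute constant, and $|\nabla H|$ grows linearly at infinity. For $k=1$ there is a single saddle, of index one. These are the properties used in Remark 6.

**Lemma 14 (A bottleneck at every level).** There is a Lipschitz function $u:\mathbb R^d\to[0,1]$, not identically zero, that vanishes near the closure of $\{H<H^*+M\}$ and satisfies
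$$\mathcal T\int|\nabla u|^2g(H)\,dx\lesssim\int u^2g(H)\,dx\qquad\text{for every Borel }g\ge0.$$

*Proof.* Let $\mathcal I$ consist of $[-3\ell,-2\ell]$ and the intervals
$$[(2i+\tfrac32)M,\,(2i+\tfrac74)M],\qquad i\in\mathbb Z,\quad 0\le i\le\tfrac78(k-1).$$
The latter lie in $[3M/2,7\ell/4]$ and have total length at least $\ell/8$. On every $I\in\mathcal I$,
$$|U'|=1,\qquad 3M/2\le U\le7|I|.\tag{A.10}$$

Let $f_1$ rise linearly from $0$ to $1$ on $[-3\ell,-2\ell]$ and return to $0$ at a constant rate on the other intervals of $\mathcal I$. Elsewhere it is locally constant. Let $f_2$ equal $1$ on $[0,\ell/2]$, fall linearly to $0$ at $\ell$, and vanish afterwards. Put $u=1-f_1(t)f_2(|y|)$.

On $\{H<H^*+M\}$ we have $|t|\le M+1$ and $\lambda|y|^2\le M$, so $u$ vanishes near the closure of this set. Also $|\nabla u|\le K/\ell$, and $\nabla u$ is supported in the union of
$$\mathcal N_1=\Big(\bigcup_{I\in\mathcal I}I\Big)\times\{|y|\le\ell\},\qquad\mathcal N_2=[-3\ell,7\ell/4]\times\{\ell/2\le|y|\le\ell\}.$$
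On these sets $H=U(t)+P(|y|)\ge3M/2$, where $P(\rho)=Q(\rho)+\lambda\rho^2$.

Next let $J=\{t\ge15\ell/8:U(t)\le5M/4\}$. It contains the intervals of radius $M/4$ around $(2i+1)M$ for $15k/16\le i\le k$, so $|J|\ge\ell/32$. On $\mathcal A=J\times\mathbb R^{d-1}$ we have $u=1$ and $H=U(t)+Q(|y|)$.

We compare the densities of states of these sets, that is, the densities of the images of Lebesgue measure under $H$. Normalize the unit ball of $\mathbb R^{d-1}$ to have volume $1$. Each $F\in\{P,Q\}$ satisfies $F\le\rho F'\le2F$. Hence the density $q_F$ of $y\mapsto F(|y|)$, at $s=F(\rho)$, obeys
$$\frac{(d-1)\rho^{d-1}}{2s}\le q_F(s)\le\frac{(d-1)\rho^{d-1}}s.$$
For $P$ we have $\rho\le\sqrt{s/\lambda}$. For $Q$ and $s\ge M/4$, the inequality $s\le\rho+\rho^2/M$ gives $\rho\ge\sqrt{sM}/4$. Thus
$$q_P(s)\lesssim\lambda^{-\frac{d-1}2}s^{\frac{d-3}2}\quad(s>0),\qquad q_Q(s)\gtrsim M^{\frac{d-1}2}s^{\frac{d-3}2}\quad(s\ge M/4).$$

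Fix a level $h\ge3M/2$. On $J$, the value $s=h-U(t)$ lies in $[h/6,h]$ and is at least $M/4$. The density of states of $\mathcal A$ at $h$ is therefore
$$\gtrsim\ell\,M^{(d-1)/2}h^{(d-3)/2}.\tag{A.11}$$

On $\mathcal N_2$ we have $0<U\le3\ell\le P$, so only values $s\in[h/2,h]$ occur. For $\mathcal N_1$ we use
$$\int_{I\cap\{U<h\}}(h-U)^{(d-3)/2}dt\le K|I|\,h^{(d-3)/2},\qquad I\in\mathcal I.$$
This is immediate for $d\ge3$. For $d=2$ it follows from (A.10). If $h\ge14|I|$, then $h-U\ge h/2$, and otherwise the integral is at most $2|I|^{1/2}$. The density of states of $\mathcal N_1\cup\mathcal N_2$ at $h$ is therefore
$$\lesssim\ell\,\lambda^{-(d-1)/2}h^{(d-3)/2},\tag{A.12}$$
and it vanishes below $3M/2$.

Integrating (A.11) and (A.12) against $g$ gives
$$\ell^2(\lambda M)^{(d-1)/2}\int|\nabla u|^2g(H)\,dx\lesssim\int_{\mathcal A}g(H)\,dx.$$
Since $\mathcal T\lesssim\ell^2(\lambda M)^{(d-1)/2}$, the lemma follows. ∎

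**Proof of Theorem 5.** For large $\beta$,
$$\pi_\beta(H\ge H^*+M)\le C_H\beta^{d/2}e^{-\beta M}\le e^{-\beta M/2}\le\epsilon.$$
A modification with bias at most $\epsilon$ therefore has $\pi^\Phi(u\ne0)\le2\epsilon\le1/2$. By Cauchy–Schwarz and Jensen's inequality, respectively,
$$\operatorname{Var}_{\pi^\Phi}(u)\ge\frac12\int u^2d\pi^\Phi,\qquad\operatorname{Ent}_{\pi^\Phi}(u^2)\ge\log\frac1{2\epsilon}\int u^2d\pi^\Phi.$$
The integral is positive because $\Phi$ is finite. Apply Lemma 14 with $g=e^{-\beta\Phi}$, and use $\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon$. ∎

### A.4 Proof for adaptive modifications

The next two examples have absolute smoothness and Morse constants, and need $M\ge K$. Multiplying $H$ by a constant then covers all $M\ge L\ge K\gamma$. The letters $c,C$ now denote positive constants depending only on $d,L,\gamma$.

We verify Assumption 2.2 through the following observation. Let $\bar x$ be the projection of $x$ onto a line, and put $y=x-\bar x$. Suppose that $\|\nabla^2H\|\le K$ and
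$$|\nabla H(x)|\ge K^{-1}\min\{1,|y|\},\qquad|\nabla H(\bar x)|\ge K^{-1}\min\{1,\operatorname{dist}(\bar x,Z)\}.\tag{A.13}$$
Then Assumption 2.2 holds at $x$ with an absolute constant. This is clear for $|y|\ge1$. For $|y|\le1$ it follows from $|\nabla H(\bar x)|\le|\nabla H(x)|+K|y|\le(1+K^2)|\nabla H(x)|$.

**Proof of Theorem 7(i).** We place the global minimum in a crater at the top of a hill. Put $r=\sqrt M$, and let $b$ be the odd function with
$$b(\rho)=\min\{\rho,\ \max\{2r-\rho,\,-2,\,\rho-M/4-2\}\},\qquad\rho\ge0.$$
Let $U'=\varphi*b$ with $U(0)=0$. For $x=(t,y)$, define
$$H(x)=U(|x|)+\delta\,\Theta(x),\qquad\Theta(x)=\langle x\rangle\arctan\frac t{\langle y\rangle}.$$
The function $\Theta$ is the product of the polar radius and angle of the point $(\langle y\rangle,t)$, whose norm is at least $1$. Its gradient and Hessian are therefore bounded by an absolute constant. Choose an absolute $\delta>0$ so that those of $\delta\Theta$ are at most $1/10$. Then $\|\nabla^2H\|\le2$.

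Along a meridian of a sphere $|x|=\rho$, the derivative of $\Theta$ with respect to arclength is $\frac{\langle x\rangle}{|x|}\frac{|y|}{\langle y\rangle}$. This gives the first inequality in (A.13).

On the axis, $U'$ vanishes at $0$, $\pm2r$ and $\pm(M/4+2)$. Within distance $1$ of these points $|U''|=1$, and elsewhere $|U'|\ge1$. So $H$ has exactly five critical points, one within $1/10$ of each, and the second inequality in (A.13) holds.

The critical value near $0$ is $O(1)$. Those near $\pm2r$ are $M+O(\sqrt M)$. The remaining two are within $M/40+O(\sqrt M)$ of $M/2$. The points near $\pm2r$ are strict maxima along the axis, and the point near $M/4+2$ is a strict maximum on its sphere.

On $|x|=2r$ we have $H=M+O(\sqrt M)$. The minimum of $H$ over $|x|\ge2r$ is thus attained in the interior, necessarily at the critical point $m_2$ near $-(M/4+2)$. Moving along the axis shows that the barrier is at most $M$. Hence $H\in\mathcal W$, and $\{H<H(m_2)\}\subset B(0,2r)$. Moreover,
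$$x\cdot\nabla H(x)\le0\qquad\text{for }3r\le|x|\le M/5.\tag{A.14}$$

Let $\chi_1$ be smooth and non-increasing, equal to $1$ on $[0,1/10]$ and to $0$ on $[1/5,\infty)$. For $|x|\ge3r$, set
$$v(x)=\int_{3r}^{|x|}s^{1-d}\chi_1(s/M)\,ds.$$
By (A.14), $\nabla H\cdot\nabla v\le0$. The Laplacian $\Delta v=|x|^{1-d}\chi_1'(|x|/M)/M$ is at least $-CM^{-d}$. It vanishes unless $|x|\ge M/10$, where $v\ge cr^{2-d}$. Thus, for every $a\ge0$,
$$\Delta v-a\nabla H\cdot\nabla v\ge-\kappa v,\qquad\kappa=CM^{-(d+2)/2}.$$

Let $\tau'\le\tau$ be the hitting time of $\overline B(0,3r)$. By Itô's formula, $e^{\kappa(t\wedge\tau')}v(X_{t\wedge\tau'})$ is a local submartingale, and it is bounded on finite time intervals. Since $v(m_2)=\max v$ and $v=0$ on $|x|=3r$, we obtain $1\le e^{\kappa t}\mathbb P(\tau'>t)$. ∎

**Proof of Theorem 7(ii).** Let $G=\{H<H^*+4M\}$. Each component of $G$ contains a local minimum, and the two local minima are joined within $G$. So $G$ is connected. By (A.1) it is covered by five balls of radius $8M/\gamma$, and hence has diameter at most $\rho_*=80M/\gamma$.

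Within distance $1$ of $Z$ we have $H\le H^*+2M+L/2$, so $|\nabla H|\ge\gamma$ outside $G$. The target set $\{H<H(m_2)\}$ contains $B(x^*,r_*)$, where $r_*=\sqrt{M/(2L)}$.

Divide time into rounds of length $2\rho_*^2$. In a round starting at time $s$, use
$$a=\gamma^{-2}\big(d\cdot L+2(H(X_s)-H^*)/\rho_*^2\big)$$
until the process reaches $\overline G$, and use $a=0$ for the rest of the round. In the first phase, $H(X_t)$ has drift at most $-2(H(X_s)-H^*)/\rho_*^2$. Optional stopping and Markov's inequality show that this phase ends within time $\rho_*^2$ with probability at least $1/2$.

The process then moves as Brownian motion, from within distance $\rho_*$ of $x^*$, for time at least $\rho_*^2$. Its expected time in $B(x^*,r_*)$ during this period is at least $cr_*^d\rho_*^{2-d}$. Since $d\ge3$, the total expected time in that ball from any starting point is at most $Cr_*^2$. By the strong Markov property, it hits the ball with probability at least $c(r_*/\rho_*)^{d-2}$.

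Each round thus succeeds with conditional probability at least $cM^{-(d-2)/2}$ and lasts $CM^2$. The tail bound follows. ∎

**Proof of Theorem 7(iii).** Take (A.9) with $S=3$, which belongs to $\mathcal W$, and take $u$ from Lemma 14. Let $P_t$ be the semigroup killed on the closure of $\{H<H(m_2)\}$. It is self-adjoint in $L^2(\pi^\Phi)$, and $u$ lies in its form domain. The spectral theorem, Jensen's inequality and Lemma 14 give
$$\int u\,P_t1\,d\pi^\Phi\ge\int u\,P_tu\,d\pi^\Phi\ge e^{-K^dt/\mathcal T}\int u^2d\pi^\Phi.$$
Starting from the law proportional to $u\,d\pi^\Phi$ proves the claim. ∎

### A.5 Proof for arbitrary algorithms

**Proof of Theorem 8.** For the upper bound, use $\rho_*$ and $r_*$ from the proof of Theorem 7(ii). A cubic grid of mesh $\sqrt{M/(dL)}$ in $B(m_2,2\rho_*)$ has at most $CM^{d/2}$ points and meets $B(x^*,r_*)$. Return its best point.

For the lower bound, let $M/4\le|z|\le M/2$ and $\sqrt{M/2}\le r\le\sqrt{2M}$. Let $b$ be odd, with $b(\rho)=(\min\{\rho,2r-\rho\})_+$ for $\rho\ge0$, and put $\omega(\rho)=-\int_\rho^\infty\varphi*b$. Let $y$ be the component of $x$ orthogonal to $z$. With $Q$ as in Section A.3, define
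$$H_z(x)=Q(|x|)+\omega(|x-z|)+\delta\,\chi_2(|x-z|/r)\,\langle y\rangle.$$
Here $\chi_2$ is a smooth cutoff equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The absolute constant $\delta$ is chosen so that the last term has gradient at most $1/10$. Then $\|\nabla^2H_z\|\le K$, and $H_z=Q(|x|)$ outside $B(z,4r)$. For large $M$, we have $Q'(|x|)\in[1.4,2.1]$ and $0\le Q''(|x|)\le3/M$ on this ball.

We check Assumption 2.2 in three regions.

- Outside $B(z,4r)$, we have $|\nabla H_z|\ge\frac12\min\{1,|x|\}$.
- On the shell $3r\le|x-z|\le4r$, we have $|\nabla H_z|\ge1$.
- In $B(z,3r)$, all three terms are non-decreasing in $|y|$, so $|\nabla H_z|\ge\delta|y|/\langle y\rangle$. At the axis point $z+tz/|z|$, the axial derivative is $Q'(|z|+t)+(\varphi*b)(t)$. Its absolute value is at least $0.4$ unless $-t\in[1,3]\cup[2r-3,2r-1]$. On each of these two intervals it changes sign, with slope at least $1/2$ in absolute value. Thus (A.13) applies.

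So $H_z$ has exactly three critical points: the local minimum $m_2=0$, a saddle, and a minimum near $z$.

We have $\min H_z=\min\{0,\,Q(|z|)-r^2+O(\sqrt M)\}$ and $5M/16-1\le Q(|z|)\le3M/4$. By continuity, we can choose $r=r(z)$ so that $\min H_z=-M/2$. On the segment between the two minima, $H_z\le Q(|z|)+\delta\le M$. Hence $H_z\in\mathcal W$, and $m_2$ and $H^*$ do not depend on $z$.

Choose $n\ge cM^{d/2}$ centers $z$ for which the closed balls $\overline B(z,4\sqrt{2M})$ are disjoint, and select one uniformly at random. Fix the algorithm's randomness, and run it for at most $q$ queries with all answers taken from $Q(|x|)$. Its queries and output meet at most $q+1$ of the balls.

For every other center, the run on $H_z$ is identical and does not output a point with $H_z<0=H_z(m_2)$. The average success probability is therefore at most $(q+1)/n$, which forces $q\ge n/2-1$. ∎

## Appendix B. Table of notation

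| Notation | Description |
|---|---|
| $\pi_\beta$, $\pi^\Phi$ | original and modified Gibbs distributions |
| $x^*$, $H^*$, $m_2$ | global minimum, its value, and the other minimum of a double well |
| $Z$, $S$ | critical set and a bound on its size |
| $L$, $\gamma$ | smoothness and strong Morse constants |
| $M$, $D$ | bound on the energy barrier, and height of the landscape |
| $R$ | $\sqrt{LM}/\gamma$ |
| $\mathcal T$ | $S^2(M/\gamma)^2R^{d-1}$ |
| $\mathcal H$, $\mathcal W$ | the classes of Sections 2 and 3.4 |
| $a\lesssim b$ | $a\le K^db$ for an absolute constant $K$ |
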